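\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pmin}{p_{\mathsf{min}}}
\newcommand{\Wmin}{W_{\mathsf{min}}}
\newcommand{\Wmax}{W_{\mathsf{max}}}
\newcommand{\tgap}{t_{\mathsf{gap}}}
\newcommand{\nit}{n_{\mathsf{it}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Mixtures of Linear Dynamical Systems\\ without Separation in Polynomial Time}
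\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider short unlabeled trajectories generated by $K$ unknown linear
dynamical systems (LDSs) with Gaussian noise. Known algorithms whose cost is
polynomial in $K$ require either strongly separated systems or linearly
independent Markov parameters. We show that neither is needed. Suppose that
each record contains two independent windows from the same system, obtained by
restarting it or by waiting for it to mix. Our algorithm learns the law of a
window, and the Bayes-optimal forecasts within it, to total variation error
$\epsilon$ in time polynomial in $K$, $1/\epsilon$ and all other parameters.
No assumption relates the systems to one another, and they may be partially
observed and driven by inputs. With three windows, the algorithm identifies
the individual components whenever their window laws are robustly linearly
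independent. For fully observed $d$-dimensional systems at mutual distance
$\Delta$, this reduces the trajectory length from
$\widetilde O(\sqrt{dK}/\Delta^2)$ to $O(\log K/\Delta^2)$, plus a mixing
term. We prove that length $o(\log K/\Delta^2)$ forces a superpolynomial number
of trajectories. As a special case, every polynomially conditioned mixture of
Gaussians with unknown means and covariances can be learned in polynomial time
from pairs of samples that share a component.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a population is governed by several linear dynamical systems, and
that each of its members is observed too briefly for a model to be fitted to
that member alone. Chen and Poor \cite{CP22} asked when the systems can still
be learned efficiently. We study their question in the following form.
\begin{itemize}
\item \emph{Systems.} For $1\le k\le K$, the $k$-th system obeys
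\begin{equation}\label{eq:lds}
x_{t+1}=A^{(k)}x_t+B^{(k)}u_t+w_t,\qquad y_t=C^{(k)}x_t+D^{(k)}u_t+e_t .
\end{equation}
The inputs $u_t$ and the noises $w_t,e_t$ are independent i.i.d.\ Gaussian
sequences. The inputs are standard, and the laws of the noises are unknown and
may depend on $k$. We observe $z_t=(u_t,y_t)\in\R^n$. The model of \cite{CP22}
has no inputs and $z_t=x_t\in\R^d$.
\item \emph{Data.} A \emph{window} is a block of $h$ consecutive observations,
and $P_k$ is its law under the $k$-th system. Each \emph{record} has a hidden
label, equal to $k$ with probability $p_k>0$. It supplies two or three nearly
independent windows from $P_k$. These are separate runs of the system, or
pieces of one trajectory separated by gaps.
\item \emph{Goal.} We want to learn the mixture $P=\sum_kp_kP_k$ and to forecast
with it. When the components are identifiable, we also want to recover them.
The cost should be polynomial in all parameters, including $K$.
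\end{itemize}

Two approaches with cost polynomial in $K$ are known. The algorithm of
\cite{CP22} clusters trajectories by their autocovariances. For well-conditioned
systems at Frobenius distance $\Delta$, it needs trajectories of length about
$\sqrt{dK}/\Delta^2$ mixing times. An observer who knows the systems can
classify a trajectory after about $\log K/\Delta^2$ steps. The algorithm of
Bakshi, Liu, Moitra and Yau \cite{BLMY23} uses much shorter trajectories, but it
needs inputs and linearly independent Markov parameters. The latter condition
already fails for three systems that differ only in the gain of $B^{(k)}$.

Some such condition might seem unavoidable. The law $P$ is a mixture of
Gaussians with unknown, unequal covariances, and learning such mixtures
requires complexity $n^{\Omega(K)}$ in the statistical query model
\cite{DKS17}. We show that this barrier disappears once a record contains a
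second window.

\subsection{Main contributions}

\begin{enumerate}
\item \emph{Learning without separation.} From two windows per record, we learn
$P$ and its forecast distributions in polynomial time (Theorem~\ref{thm:density}).
We assume no separation, no non-degeneracy of the family of systems, and no
lower bound on the weights.
\item \emph{Identification.} From three windows per record, we recover the
components in polynomial time whenever the measures $P_1,\dots,P_K$ are robustly
linearly independent (Theorem~\ref{thm:ident}). Without this condition, the
weights cannot be estimated from single windows even if all the systems are
known.
\item \emph{Optimal trajectory length.} In the model of \cite{CP22}, length
$O(\log K/\Delta^2)$ plus a mixing term suffices (Corollary~\ref{cor:cp}). With
length $o(\log K/\Delta^2)$, every estimator needs superpolynomially many
trajectories (Theorem~\ref{thm:lower}).
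\end{enumerate}

The algorithm uses only that each observation is conditionally Gaussian, with a
mean that is linear in known features of the past. It therefore also covers ARMA
models, nonlinear systems with known features, and general Gaussian mixtures.
When restarts are available, no mixing is needed.

These are results about polynomial-time learnability. The exponents of our
polynomials are absolute constants, but they are large, whereas the sample size
in \cite{CP22} is nearly linear in $d$ for strongly separated systems. We also
do not treat a single run of a system that does not mix.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and
$\|\cdot\|_{\rm F}$ for the Frobenius norm. The norm and inner product of
$L^2(\mu)$ carry the subscript $\mu$. For a signed measure, $\|\cdot\|_1$ is the
mass of its absolute value, and $\TV(P,Q)=\frac12\|P-Q\|_1$. The symbol $\poly$
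denotes a polynomial with absolute coefficients and degree, and $c,C_0,C_1,\dots$
are positive absolute constants. Accuracy and failure parameters lie in
$(0,1/2)$. We count operations on real numbers. Gaussian and uniform sampling,
evaluation of the known feature maps, and symmetric eigendecomposition are
available at polynomial cost.

\section{Algorithms}\label{sec:alg}

Algorithm~\ref{alg:all} encodes a window as a long sequence of weakly informative
symbols. It then learns their conditional laws one position at a time. At each
position, it constructs a small set of features whose span approximately contains
the posterior probabilities of all labels. It never clusters the data.

\begin{algorithm}[ht]
\caption{Learning a mixture from repeated windows}\label{alg:all}
\begin{enumerate}
\item Encode each window as a sequence of $N$ symbols (Section~\ref{sec:enc}).
\item For $J=1,\dots,N$: run Algorithm~\ref{alg:feat} with $q_1,\dots,q_{J-1}$,
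and form the conditional density $q_J$ by \eqref{eq:qJ}.
\item Output the law $Q$ with conditional densities $q_1,\dots,q_N$, followed by
decoding.
\item If the components are wanted, unmix them (Section~\ref{sec:unmix}).
\end{enumerate}
\end{algorithm}

\subsection{Preliminary facts}

\paragraph{Linear sequence models.}
Steps 2--4 operate on the following model. Let $\nu$ be a known probability
measure from which we can sample. For $1\le j\le N$, let
$\chi_j(s_1,\dots,s_j)\in\R^{d_\chi}$ be a known map with $\|\chi_j\|\le1$. Under
the law $L_k$, the symbol $s_j$ has conditional $\nu$-density
\begin{equation}\label{eq:linear}
\ell_{k,j}(s_{\le j})=\ip{\theta_{k,j}}{\chi_j(s_{\le j})},\qquad
\|\theta_{k,j}\|\le\Lambda ,
\end{equation}
where $\theta_{k,j}$ is unknown. We require \eqref{eq:linear} to be a probability
density for every prefix $s_{<j}$. Hence $\Lambda\ge1$ and
$0\le\ell_{k,j}\le\Lambda$. Put $L=\sum_kp_kL_k$, and let $\pi_{k,j}$ be the
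posterior probability of label $k$ given $s_{\le j}$. The conditional densities
of $L$ are
\[
\bar\ell_j=\sum_k\pi_{k,j-1}\,\ell_{k,j}.
\]
For accuracy $\epsilon$ and failure probability $\delta$, we use the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
H=N+2,\quad r=KH,\quad \delta'=\frac{\delta}{H},\quad
\eta=\frac{\epsilon}{2N},\quad \gamma=\frac{\eta^2}{40\Lambda},\quad
m=\lceil\gamma^{-2}\rceil,\\
\zeta=\frac{\gamma^4}{4KH^2},\quad \beta=\frac{\zeta^2}{4m^2},\quad
\nit=\Big\lceil\frac{4H^2}{\beta\delta'}\Big\rceil,\quad
\tau=\frac{\beta\delta'}{80rH},\quad B_0=\frac{16(rH)^{3/2}}{\beta\delta'}.
\end{gathered}
\end{equation}
All of them, and their inverses, are at most
$\poly(K,N,\Lambda,1/\epsilon,1/\delta)$. Note that $m\ge\Lambda$.

\paragraph{Decoys.}
To avoid computing normalizing constants, we attach to each symbol $s_j=s_j^1$
independent draws $s_j^2,\dots,s_j^m$ from $\nu$. The base measure becomes
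$\nu^{\otimes m}$, and the densities $\ell_{k,j}$ and $\bar\ell_j$ do not change.
We keep the names $L_k$ and $L$ for the extended laws. For a positive function
$\hat\ell$ of the extended prefix and one new symbol, define
\begin{equation}\label{eq:decoy}
q[\hat\ell]=\frac{\hat\ell(s_{<j},s_j^1)}{\frac1m\sum_{i=1}^m\hat\ell(s_{<j},s_j^i)}\in(0,m].
\end{equation}
By symmetry, this is exactly a probability density with respect to
$\nu^{\otimes m}$. To sample from it, draw $m$ symbols from $\nu$, select one
with probability proportional to $\hat\ell$, and swap it into the first place.

\paragraph{Hybrids.}
At stage $J$, the densities $q_1,\dots,q_{J-1}$ have been learned. During this
stage the $J$-th symbol has no decoys, and we temporarily set $q_J\equiv1$. For
$0\le j\le J$, let $L_{k,j}$ be the law on sequences of length $J$ with density
\[
\prod_{i\le j}\ell_{k,i}\prod_{j<i\le J}q_i .
\]
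It follows component $k$ up to position $j$ and the learned model afterwards. Set
\[
\bar L_j=\sum_kp_kL_{k,j},\qquad \mu=\frac1{J+1}\sum_{j=0}^J\bar L_j,\qquad
v_{k,j}=p_k\frac{dL_{k,j}}{d\mu}.
\]
We write $a=(k,j)$ for a generic index; there are at most $r$ of them. Since
$\sum_av_a=J+1\le H$ and $\E_\mu v_a\le1$,
\begin{equation}\label{eq:vbounds}
0\le v_a\le H,\qquad \|v_a\|_\mu^2\le H,\qquad \sum_a\|v_a\|_\mu^2\le H^2 .
\end{equation}
For a vector-valued function $\phi$, put $b_a(\phi)=\E_\mu[v_a\phi]$.

A \emph{hybrid pair} $(s,s')$ is obtained from the two sequences of a record. We
draw $j$ uniformly from $\{0,\dots,J\}$, cut both sequences after position $j$,
and continue them independently with $q_{j+1},\dots,q_J$. Each sequence has law
$\mu$, and the two are i.i.d.\ given $(k,j)$. Therefore
\begin{equation}\label{eq:pair}
\E\big[\phi(s)\phi(s')^\top\big]
=\sum_{k,j}\frac{b_{k,j}(\phi)\,b_{k,j}(\phi)^\top}{(J+1)\,p_k}.
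\end{equation}
This matrix has rank at most $r$, and it dominates $b_a(\phi)b_a(\phi)^\top/H$
for every $a$.

\begin{fact}\label{fact:bessel}
If $\E_\mu[\phi\phi^\top]\preceq I$ and $b=\E_\mu[v\phi]$, then
$\|v-\ip b\phi\|_\mu^2\le\|v\|_\mu^2-\|b\|^2$. In particular,
$\|b\|\le\|v\|_\mu$.
\end{fact}
\begin{proof}
The left side equals $\|v\|_\mu^2-2\|b\|^2+b^\top\E_\mu[\phi\phi^\top]b$.
\end{proof}

\subsection{Encoding}\label{sec:enc}

\paragraph{Procedure.}
Fix a large integer $R$. For each observation $z_t$, in time order, draw
independent noisy copies $\tilde z_i\sim\Ncal(z_t,R^2I)$ for $1\le i\le R^4$. Put
$\bar z_i=(\tilde z_1+\dots+\tilde z_i)/(R^2+i)$ and $\bar z_0=0$. Replace $z_t$
by the symbols
\[
\tilde z_1/R,\ \ \dots,\ \ \tilde z_{R^4}/R,\ \ R\,(z_t-\bar z_{R^4}).
\]
This gives $N=h(R^4+1)$ symbols, from which the window can be decoded exactly. We
take $\nu=\Ncal(0,I_n)$.

\paragraph{Rationale.}
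Under every component, each symbol is conditionally Gaussian with law close to
$\nu$. Its $\nu$-density is the exponential of a small quadratic. A Taylor
polynomial of constant degree then has the form \eqref{eq:linear} and is accurate
enough.

\subsection{Subspace estimation}

\paragraph{Procedure.}
Algorithm~\ref{alg:sub} compresses a long feature vector $\psi$ to $r$ bounded
features. Here and below, every empirical mean uses fresh records.

\begin{algorithm}[ht]
\caption{Subspace estimation}\label{alg:sub}
\begin{enumerate}
\item Let $\hat G$ be an empirical estimate of $\E_\mu[\psi\psi^\top]$. Set
$\tilde\psi=(\hat G+\tau I)^{-1/2}\psi$.
\item Let $\hat\Xi$ be the symmetrized empirical mean of
$\tilde\psi(s)\tilde\psi(s')^\top$ over hybrid pairs. Let the columns of $U$ be
orthonormal eigenvectors for its $r$ largest eigenvalues.
\item Return $\phi=U^\top\tilde\psi\cdot\ind\{\|U^\top\tilde\psi\|\le B_0\}$.
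\end{enumerate}
\end{algorithm}

\paragraph{Rationale.}
By \eqref{eq:pair}, a direction that is uncorrelated across the pair is
orthogonal to every $v_a$. Discarding it does not affect how well $v_a$ can be
approximated. No eigenvalue gap is needed.

\subsection{Feature learning}

\paragraph{Procedure.}
Let $X=(1,q_1,\dots,q_J,\chi_1,\dots,\chi_J)$, a known vector-valued function of
the sequence. Algorithm~\ref{alg:feat} repeatedly multiplies the current features
by $X\otimes X$ and compresses the result.

\begin{algorithm}[ht]
\caption{Feature learning at stage $J$}\label{alg:feat}
\begin{enumerate}
\item Start from $\phi\equiv0\in\R^r$, and perform $\nit$ rounds of the following.
\begin{enumerate}
\item Let $\hat b$ and $\hat b^+$ be empirical means of $\phi$ under
$\bar L_{J-1}$ and $\bar L_J$. Set $g=\ip{\hat b}\phi$ and
$g^+=\ip{\hat b^+}\phi$, and store $(\phi,g,g^+)$.
\item Set $\psi=\big(\phi\otimes X\otimes X,\ \ind\{g<\gamma\}\big)$.
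\item Replace $\phi$ by the output of Algorithm~\ref{alg:sub} on $\psi$.
\end{enumerate}
\item Return one of the stored triples, chosen uniformly at random.
\end{enumerate}
\end{algorithm}

\paragraph{Rationale.}
For a family of functions $f=(f_{k,j})$, define the residuals
\begin{equation}\label{eq:res}
(\Rcal f)_{k,j}=q_jf_{k,j}-\ell_{k,j}f_{k,j-1},\qquad 1\le j\le J .
\end{equation}
The definition of the hybrids gives $\Rcal v=0$. It is tempting to solve this
recursion forward in $j$, compressing after each step. However, each step can
multiply the $L^2$ error by a factor larger than one, and there are $N$ steps.

We instead imitate gradient descent on $\|\Rcal f\|_\mu^2$. A gradient step never
increases the distance to $v$, so compression errors only add up. We cannot
compute this step, because $\theta_{k,j}$ is unknown. But whatever $\theta_{k,j}$
is, the result of the step lies in the span of $\phi\otimes X\otimes X$, and
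Algorithm~\ref{alg:sub} retains an approximation that is almost as good. The
feature $\ind\{g<\gamma\}$ rules out the trivial solution $f=0$.

\subsection{Model estimation}\label{sec:unmix}

\paragraph{Conditional laws.}
The ratio $g^+/g$ estimates $d\bar L_J/d\bar L_{J-1}=\bar\ell_J$. We end stage $J$
by setting
\begin{equation}\label{eq:qJ}
\hat\ell_J=\text{the point of $[\gamma,\Lambda]$ nearest to }
\frac{g^+}{\max\{g,\gamma\}},\qquad q_J=q[\hat\ell_J].
\end{equation}

\paragraph{Unmixing.}
Let $\pmin\le\min_kp_k$. Append a dummy symbol drawn from $\nu$, so that
$\ell_{k,N+1}\equiv1$, and run Algorithm~\ref{alg:feat} with $J=N+1$. Let
$\hat\Xi_0$ be the empirical mean of $\phi(s)\phi(s')^\top$ over uncut pairs. Put
\begin{equation}\label{eq:Phi}
\Phi=\frac\phi g\cdot
\ind\big\{g\ge\gamma,\ \phi^\top\hat\Xi_0\,\phi\le5g^2/\pmin\big\}.
\end{equation}
With $\Phi_k=\E_{L_k}\Phi$, the three sequences of a record give unbiased
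estimates of $\sum_kp_k\Phi_k^{\otimes2}$ and $\sum_kp_k\Phi_k^{\otimes3}$.
Tensor decomposition yields estimates $\hat p_k$ and $\hat\Phi_k$. Let $\omega_k$
be the $k$-th coordinate of $[\hat\Phi_1\cdots\hat\Phi_K]^\dagger\Phi$, where
$\dagger$ denotes the pseudoinverse. To estimate $\E_{P_k}\Upsilon$ for a
statistic $\Upsilon$, we average
$\omega_k(\text{first window})\,\Upsilon(\text{second window})/\hat p_k$ over
fresh records.

\section{Main results}

\subsection{Model assumptions}

\begin{assumption}\label{ass:main}
There are known maps $\xi_t(z_1,\dots,z_{t-1})\in\R^{d_\xi}$ and a known
$\lambda\ge1$ such that, for all $k$ and $1\le t\le h$, the conditional law of
$z_t$ given $z_{<t}$ under $P_k$ is $\Ncal(\Theta_{k,t}\xi_t,S_{k,t})$, where
\[
\|\Theta_{k,t}\|\le\lambda,\qquad
\lambda^{-1}I\preceq S_{k,t}\preceq\lambda I,\qquad
\E_{P_k}\exp(\|\xi_t\|/\lambda)\le2 .
\]
\end{assumption}

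This assumption concerns each component separately. Call a Gaussian law
\emph{$\kappa$-regular} if its mean has norm at most $\kappa$ and its covariance
lies between $\kappa^{-1}I$ and $\kappa I$. By the formulas for Gaussian
conditioning, $\kappa$-regular window laws satisfy Assumption~\ref{ass:main} with
$\xi_t=(1,z_{<t})$, padded by zeros, and $\lambda=\poly(\kappa,n,h)\ge\kappa$.

The window law of \eqref{eq:lds} with a Gaussian initial state is polynomially
regular under mild conditions. It suffices that the system matrices, the powers
$(A^{(k)})^t$ for $t\le h$, and the means and covariances of the noises and the
initial state are polynomially bounded, and that the same holds for the inverse
covariance of $e_t$. If $z_t=x_t$, the last condition is placed on $w_t$ instead.
Nonlinear systems $x_{t+1}=\Theta^{(k)}\xi(x_t,u_t)+w_t$ with observed state and
bounded $\xi$ also satisfy Assumption~\ref{ass:main}.

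We consider two ways of obtaining windows.
\begin{itemize}
\item \textbf{Case R (restarts).} The records are i.i.d. Given its label $k$, a
record consists of independent windows with law $P_k$.
\item \textbf{Case S (single runs).} A record is one trajectory of \eqref{eq:lds}
of length $T$. Its label is independent of the earlier records. Its initial state
may depend on the label and on the earlier records, but not on later noises or
inputs. For known $\kappa\ge1$ and $\rho<1$, we assume
$\|(A^{(k)})^t\|\le\kappa\rho^t$ for all $t$, and $\|C^{(k)}\|\le\kappa$. Every
state in the data, and every stationary state, satisfies $\E\|x\|^2\le\kappa$.
Here $P_k$ is the stationary law of a window, and it is $\kappa$-regular. We skip
$\tgap$ steps before each window.
\end{itemize}

For identification, we measure linear independence by
\begin{equation}\label{eq:sigma}
\sigma(P_1,\dots,P_K)=\min_{\sum_k|c_k|=1}\Big\|\sum_kc_kP_k\Big\|_1\in[0,1].
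\end{equation}

\subsection{Theoretical guarantees}

\begin{thm}[Learning without separation]\label{thm:density}
Let Assumption~\ref{ass:main} hold, and put
$\Pi=2nd_\xi h\lambda K/(\epsilon\delta)$. Suppose that we are in Case R with two
windows per record, or in Case S with
\[
T\ge2(h+\tgap),\qquad \tgap=\Big\lceil\frac{C_0\log\Pi}{1-\rho}\Big\rceil .
\]
Then Algorithm~\ref{alg:all} uses $\poly(\Pi)$ records and time. With probability
at least $1-\delta$, it outputs a $\poly(\Pi)$-time sampler whose law $\hat P$
satisfies
\[
\TV(\hat P,P)\le\epsilon .
\]
On the same event, given any $t<h$ and $z_{\le t}$, it samples in $\poly(\Pi)$
time a forecast of $z_{>t}$ whose law $\hat P(\cdot\,|\,z_{\le t})$ satisfies
$\E_P\,\TV\big(\hat P(\cdot\,|\,z_{\le t}),P(\cdot\,|\,z_{\le t})\big)\le2\epsilon$.
\end{thm}

\begin{thm}[Identification]\label{thm:ident}
Let Assumption~\ref{ass:main} hold, with $\min_kp_k\ge\pmin$ and
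$\sigma(P_1,\dots,P_K)\ge\sigma$ for known $\pmin,\sigma>0$. Put
$\Pi=2nd_\xi h\lambda K/(\epsilon\delta\pmin\sigma)$, and define $\tgap$ as
above. Suppose that we are in Case R with three windows per record, or in Case S
with $T\ge3(h+\tgap)$. Let $\Upsilon$ be the outer product of
$(1,z_1,\dots,z_h,\xi_1,\dots,\xi_h)$ with itself.

Then Algorithm~\ref{alg:all} uses $\poly(\Pi)$ records and time. With probability
at least $1-\delta$, its estimates satisfy, after relabeling,
\[
|\hat p_k-p_k|\le\epsilon,\qquad
\|\hat\Upsilon_k-\E_{P_k}\Upsilon\|_{\rm F}\le\epsilon,\qquad 1\le k\le K .
\]
\end{thm}

For LDSs, $\E_{P_k}\Upsilon$ contains the mean and the second moments of $P_k$.
If $P_k$ is $\kappa$-regular, we thus learn it in total variation, and the
plug-in classifier comes within $\epsilon\cdot\poly(\kappa,n,h,K)$ of the Bayes
error. The Markov parameters are blocks of this matrix, so they can be passed to
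the Ho--Kalman algorithm \cite{OO19}.

We now specialize to the model of \cite{CP22}, in which
$x_{t+1}=A^{(k)}x_t+w_t$, $w_t\sim\Ncal(0,W^{(k)})$, and $x_t\in\R^d$ is observed.

\begin{cor}\label{cor:cp}
Suppose that $\min_kp_k\ge\pmin$, that $\|A^{(k)}\|\le\kappa_A$ with
$\kappa_A\ge1$, and that $\Wmin I\preceq W^{(k)}\preceq\Wmax I$. Put
$\kappa_w=\Wmax/\Wmin$, and assume
\[
\|A^{(k)}-A^{(k')}\|_{\rm F}^2+\frac{\|W^{(k)}-W^{(k')}\|_{\rm F}^2}{\Wmax^2}
\ge\Delta^2\quad\text{for }k\ne k'.
\]
Let
\[
h=2+\Big\lceil\frac{8(\kappa_w+\kappa_A^2)\log(4K)}{\Delta^2}\Big\rceil,\qquad
\Pi_0=\frac{dhK\kappa_A(\Wmax+\Wmin^{-1})}{\pmin\epsilon\delta}.
\]
In each of the following situations, $\poly(\Pi)$ records and time suffice to
recover all $p_k,A^{(k)},W^{(k)}$ to Frobenius error $\epsilon$, up to
relabeling, with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] We have $\|(A^{(k)})^t\|\le\kappa_A\rho^t$ for all $t$, and
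$\Pi=\Pi_0/(1-\rho)$. The records are single trajectories with i.i.d.\ labels.
They start at zero, or they are consecutive pieces of one trajectory that starts
at zero. Their length satisfies
\[
T\ge3h+\frac{C_1\log\Pi}{1-\rho}.
\]
\item[(b)] We have $\|(A^{(k)})^t\|\le\kappa$ for $0\le t\le h$, and
$\Pi=\kappa\Pi_0$. Each record consists of three independent runs of length $h$
from zero. No stability is assumed.
\end{enumerate}
\end{cor}

\begin{thm}[Lower bound]\label{thm:lower}
Let $K\ge C_2$, $d\ge\lceil8\log(2K)\rceil$, $T\ge2$ and $\varrho\ge2$, and
suppose that $0<T\Delta^2\le\varrho^{-2}\log K$. Consider uniform mixtures of $K$
systems with $W^{(k)}=I$, $\|A^{(k)}\|\le1/8$, and
$\|A^{(k)}-A^{(k')}\|_{\rm F}\ge\Delta$ for $k\neq k'$. Suppose that an estimator
receives independent trajectories of length $T$ started at zero. If, for every
such mixture, it recovers the matrices to Frobenius error less than $\Delta/2$
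with probability at least $2/3$, then it uses at least
$\frac16K^{c\log\varrho-3}$ trajectories.
\end{thm}

We comment on the conditions in these results.
\begin{itemize}
\item \emph{Trajectory length.} Let $\Delta\le1$, let $\kappa_A$, $\Wmax$,
$\Wmin^{-1}$ and $(1-\rho)^{-1}$ be bounded, and let the remaining parameters be
polynomial in $K$, with $d\ge\lceil8\log(2K)\rceil$. Then
Corollary~\ref{cor:cp}(a) and Theorem~\ref{thm:lower} match. Polynomial time and
polynomial sample size both become attainable at $T\asymp\log K/\Delta^2$.

\item \emph{Linear independence.} Suppose that the minimum in \eqref{eq:sigma}
equals $\sigma\le1/2$ and is attained at $(c_k)$. Put
$p_k'=p_k+\frac12\pmin(c_k-p_k\sum_ic_i)$. Since $|\sum_ic_i|\le\sigma$, this is a
probability vector with $\sum_k|p'_k-p_k|\ge\pmin/4$. The mixtures with weights
$p$ and $p'$ are within total variation $\sigma$. Telling them apart takes
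$\Omega(1/\sigma)$ single windows, even when all the $P_k$ are known.
Theorem~\ref{thm:ident} is polynomial in this lower bound, at the price of three
windows in place of one.

\item \emph{The second window.} With $h=1$, Theorem~\ref{thm:density} learns any
mixture of $K$ $\kappa$-regular Gaussians in $\R^n$ from pairs, in time
$\poly(n,K,\kappa,1/\epsilon,1/\delta)$. From single samples, the statistical
query complexity is $n^{\Omega(K)}$ \cite{DKS17}. A system with $A^{(k)}=I$ and no
process noise reveals only one sample of its initial state. So the same barrier
applies to the general model \eqref{eq:lds} if there is neither mixing nor a
restart.
\end{itemize}

\begin{rem}
Corollary~\ref{cor:cp} can replace the first stage of the algorithm in
\cite{CP22}. If further trajectories satisfy the conditions of its classification
step, the second stage then gives the rate
$\widetilde O(\sqrt{d/(\pmin T_{\sf total})})$, where $T_{\sf total}$ is their
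total length.
\end{rem}

\section{Related works}

\paragraph{Mixtures of dynamical systems.}
The closest works are \cite{CP22} and \cite{BLMY23}. Our use of two separated
pieces of a trajectory to form a low-rank matrix comes from \cite{CP22}, which
builds on \cite{KSS20}. Kausik, Tan and Tewari \cite{KTT23} adapt that approach to
Markov chains and MDPs, with trajectories of about $K^{3/2}$ mixing times. For
batches of independent regression samples, \cite{KSKO20} reaches logarithmic batch
size at quasi-polynomial cost.

The condition of \cite{BLMY23} is $\|\sum_kc_kG_k\|_{\rm F}\ge\gamma_0\|c\|$ for
all $c$, where $G_k$ collects the Markov parameters. It implies ours, for windows
long enough to contain these parameters. Indeed $G_k=\E_{P_k}F$ for a quadratic
statistic $F$, so the Cauchy--Schwarz inequality gives
$\sigma\ge\gamma_0^2/(K\max_k\E_{P_k}\|F\|_{\rm F}^2)$. On the other hand,
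\cite{BLMY23} needs neither mixing nor restarts, so its theorem is not a special
case of ours.

\paragraph{Gaussian mixtures and implicit moments.}
Li and Liu \cite{LL22} cluster spherical Gaussians at nearly optimal separation by
alternately tensoring and compressing a subspace. Diakonikolas and Kane
\cite{DK24} turn this into a general method. Do and Dao \cite{DD26} learn mixtures
with a common spherical covariance in polynomial time without separation.
Algorithm~\ref{alg:feat} borrows the alternation from \cite{LL22,DK24}. Those works
follow tensor powers of the parameters, at a cost exponential in the number of
rounds. We follow bounded density ratios, and we can afford polynomially many
rounds.

\paragraph{Multiple views and sequence models.}
Identifiability from three views under linear independence is classical
\cite{AMR09,VS19}. Efficient multi-view methods \cite{CKLS09,AGH14} start from given
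features whose means under the components are linearly independent. Our work lies
in constructing such features. Low-rank sequence distributions can be learned from
conditional queries \cite{KKMZ23,LM24}. We have no such queries, and even a single
LDS has infinite rank in that sense.

\paragraph{Other tools.}
Revealing a vector through many noisy copies is stochastic localization
\cite{Eld13,EM22}. The decoys are a standard importance resampling construction
\cite{ADH10}. The descent on \eqref{eq:res} is Landweber iteration \cite{Lan51},
and our potential argument resembles those for multicalibration \cite{HKRR18}.
Theorem~\ref{thm:lower} adapts the pigeonhole argument of Regev and Vijayaraghavan
\cite{RV17}.

\section{Analysis}\label{sec:analysis}

We state a guarantee for each step and then deduce Theorems~\ref{thm:density}
and~\ref{thm:ident}. The guarantees are proved in Appendix~\ref{app:A}.
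Corollary~\ref{cor:cp} and Theorem~\ref{thm:lower} are proved in
Appendix~\ref{app:B}.

\paragraph{Reduction to a linear sequence model.}

\begin{lem}\label{lem:gap}
In Case S, consider $M$ records with at most three windows each. The joint law of
their windows is within total variation $3M\sqrt{2h}\,\kappa^3\rho^{\tgap}$ of the
corresponding law in Case R.
\end{lem}

\begin{thm}\label{thm:enc}
Let Assumption~\ref{ass:main} hold, let $\alpha\ge1$ be an integer, and let
$R\ge(2nd_\xi h\lambda)^{C_3\alpha}$. There is a linear sequence model with
explicit features, $N\le R^5$ and $d_\chi,\Lambda\le R$, such that each $L_k$ is
within total variation $R^{5-\alpha}$ of the law of an encoded window from $P_k$.
\end{thm}

The next four theorems concern an exact linear sequence model, with i.i.d.\ records
whose sequences are independent given the label. Put
$\Pi_1=KNd_\chi\Lambda/(\epsilon\delta)$.

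\paragraph{Subspace estimation.}
Compression loses only an additive amount.

\begin{thm}\label{thm:sub}
Let $\psi$ have dimension $d_\psi\ge r$, and let $\|\psi\|\le B_\psi$ everywhere.
Given $\poly(d_\psi,B_\psi,1/\tau,1/\delta_0)$ records, with probability at least
$1-\delta_0$ the output of Algorithm~\ref{alg:sub} satisfies
$\E_\mu[\phi\phi^\top]\preceq I$ and, for every index $a$ and every vector $c$,
\[
\|v_a\|_\mu^2-\|b_a(\phi)\|^2\le\|v_a-\ip c\psi\|_\mu^2
+2\tau\|c\|^2+2\tau H+\frac{2H^{3/2}\sqrt r}{B_0}.
\]
\end{thm}

\paragraph{Feature learning.}
Define the sets of sequences
\[
\Gcal_J=\{q_j\ge(1-\eta)\bar\ell_j\text{ for all }1\le j\le J\},
\]
where the $q_j$ are the final densities from \eqref{eq:qJ}. For a feature map
$\phi$, put $f_a=\ip{b_a(\phi)}\phi$. These functions appear only in the analysis.

\begin{thm}\label{thm:feat}
Let $1\le J\le N+1$, and fix any conditional densities $q_1,\dots,q_{J-1}$ with
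values in $(0,m]$. Given $\poly(\Pi_1)$ records, with probability at least
$1-\delta'$ the output of Algorithm~\ref{alg:feat} has the following property. There
is a set $\Bcal$ with $\bar L_{J-1}(\Bcal)\le5\gamma$ such that, on
$\Gcal_{J-1}\setminus\Bcal$,
\[
g\ge\gamma,\qquad
\sum_k\Big|\frac{f_{k,J-1}}g-\pi_{k,J-1}\Big|\le2\gamma,\qquad
\Big|\frac{g^+}g-\bar\ell_J\Big|\le4\Lambda\gamma .
\]
\end{thm}

These bounds do not depend on the probability of $\Gcal_{J-1}$. Sequences that were
modeled badly at earlier stages do not affect the accuracy on the remaining ones.
This is why the errors of the $N$ stages add up instead of compounding.

\paragraph{Model estimation.}

\begin{thm}\label{thm:seq}
Steps 2 and 3 of Algorithm~\ref{alg:all} use $\poly(\Pi_1)$ records and time. With
probability at least $1-N\delta'$, we have $L(\Gcal_N)\ge1-\epsilon/2$ and
$\TV(L,Q)\le\epsilon$. Any prefix can be continued according to $Q$ in
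$\poly(\Pi_1)$ time.
\end{thm}

\begin{thm}\label{thm:unmix}
Suppose that $\min_kp_k\ge\pmin$ and $\sigma(L_1,\dots,L_K)\ge\sigma$, and that each
record has three sequences. Run Steps 2--4 with the parameters \eqref{eq:params} for
accuracy $\epsilon_0=\sigma^2\pmin^3/(52K)$ and failure probability $\delta/2$. Using
$\poly(\Pi_1/(\pmin\sigma))$ records and time, with probability at least $1-\delta$
we obtain, after relabeling and for all $k,k'$,
\[
|\hat p_k-p_k|\le\epsilon,\qquad
\big|\E_{L_{k'}}\omega_k-\ind\{k=k'\}\big|\le\epsilon,\qquad
\sup|\omega_k|\le\poly(\Pi_1/(\pmin\sigma)).
\]
\end{thm}

\paragraph{Proof of Theorems~\ref{thm:density} and~\ref{thm:ident}.}
Let $\epsilon_1=\Pi^{-C_4}$, with $C_4$ large. Let $R=\lceil\Pi^{C_5\alpha}\rceil$,
where $C_5\ge\max\{C_3,C_4\}$ and $\alpha$ will be fixed shortly. Apply
Theorem~\ref{thm:seq} or Theorem~\ref{thm:unmix} to the model of
Theorem~\ref{thm:enc}, with accuracy $\epsilon_1$ and failure probability
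$\delta/3$. In the second case, use $\sigma/2$ in place of $\sigma$.

Every parameter of these theorems is at most $R^5$. Hence the number $M$ of records,
the running time, and $\sup|\omega_k|$ are at most $R^{C_6}$, where $C_6$ is an
integer that \emph{does not depend on $\alpha$}. We take $C_6$ large enough that $M$
also includes the records for the final averaging step. Now fix $\alpha=C_6+7$.

Encoding does not change \eqref{eq:sigma}, because it is a label-independent
randomization that can be undone. In the setting of Theorem~\ref{thm:ident} we thus
have $\sigma(L_1,\dots,L_K)\ge\sigma-2R^{5-\alpha}\ge\sigma/2$, as required. In Case
R, the encoded data are within total variation $3MR^{5-\alpha}\le3R^{-2}\le\delta/3$
of data from the exact linear model. In Case S, Lemma~\ref{lem:gap} adds at most
$\delta/6$ if $C_0$ is large. So the conclusions of Theorem~\ref{thm:seq} or
Theorem~\ref{thm:unmix} hold on the actual data with probability at least
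$1-5\delta/6$.
\begin{itemize}
\item \emph{Theorem~\ref{thm:density}.} Let $L^*$ be the encoded law of $P$, with
decoys. Then $\TV(L^*,Q)\le\epsilon_1+R^{5-\alpha}\le\epsilon$, and decoding does not
increase total variation. To forecast, encode $z_{\le t}$, continue the sequence with
$Q$, and decode. The law that follows $L^*$ on the prefix and $Q$ afterwards is within
$\epsilon$ of $Q$, hence within $2\epsilon$ of $L^*$. After decoding, it has the same
marginal on $z_{\le t}$ as $P$. This gives the forecast bound.
\item \emph{Theorem~\ref{thm:ident}.} Under the encoded law of $P_{k'}$, the mean of
$\omega_k$ is within $\epsilon_1+2R^{-2}\le3\epsilon_1$ of $\ind\{k=k'\}$.
Assumption~\ref{ass:main} gives $\E_{P_k}\|\Upsilon\|_{\rm F}^2\le\poly(\Pi)$. For two
windows $Z,Z'$ of a record in Case R, conditional independence yields
\[
\big\|\E[\omega_k(Z)\Upsilon(Z')]-p_k\E_{P_k}\Upsilon\big\|_{\rm F}
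\le3\epsilon_1\max_{k'}\|\E_{P_{k'}}\Upsilon\|_{\rm F}.
\]
By Chebyshev's inequality, the empirical means are all within $\epsilon_1$ of these
expectations, except with probability $\delta/6$. Dividing by $\hat p_k$ gives error at
most $\epsilon$ when $C_4$ is large. \qed
\end{itemize}

\section{Discussion}

With two independent windows per record, a mixture of LDSs can be learned in
polynomial time however its components are arranged. With three, the components can
be recovered under a condition that is necessary for recovery from single windows.

Three questions remain. The first is whether a comparable guarantee holds with small
exponents, and in particular with a sample size nearly linear in $d$. We have not
implemented the algorithm, and the parameters \eqref{eq:params} are not intended for
practical use. The second concerns a single run of a zero-mean system that does not
mix. There \eqref{eq:pair} is unavailable, and the lower bound of \cite{DKS17}, which
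uses nonzero means, does not apply. The third concerns labels that switch at unknown
times. A pair of windows may then straddle a switch, and the left side of
\eqref{eq:pair} need not be positive semidefinite.

\appendix

\section{Proofs for Section~\ref{sec:analysis}}\label{app:A}

We use the chain rule for total variation: the distance between two laws on sequences
is at most the sum, over positions, of the expected distance between their conditional
laws. The expectations may be taken under the first law.

\subsection{Proof of Lemma~\ref{lem:gap}}

Condition on the label $k$ and on the history up to the start of a gap, including the
current state $x$. The next window has law $\Ncal(z^\circ+Ox,\Sigma^\circ)$, where
$z^\circ$, $O$ and $\Sigma^\circ$ depend only on $k$. The nonzero blocks of $O$ are $h$
matrices $C^{(k)}(A^{(k)})^t$ with $t\ge\tgap$. Thus
$\|O\|\le\sqrt h\,\kappa^2\rho^{\tgap}$.

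Averaging this law over a stationary state $x'$ gives $P_k$. We may assume that
$\sqrt2\kappa\|O\|\le1$, since otherwise the claimed bound exceeds one. Then
$\Sigma^\circ\succeq(\kappa^{-1}-\kappa\|O\|^2)I\succeq I/(2\kappa)$. Two Gaussians with
covariance $\Sigma^\circ$ are at total variation distance at most half the Mahalanobis
distance between their means. By convexity, the expected distance from the conditional
law to $P_k$ is at most
\[
\tfrac12\sqrt{2\kappa}\cdot\sqrt h\,\kappa^2\rho^{\tgap}\cdot\E\|x-x'\|
\le\sqrt{2h}\,\kappa^3\rho^{\tgap}.
\]
The chain rule completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:enc}}

\paragraph{Step 1: the conditional law of a symbol.}
Fix $k$ and $t$, and write $\Theta=\Theta_{k,t}$, $S=S_{k,t}$ and $c_i=i/R^2$. Given the
symbols of $z_{<t}$ and the first $i$ noisy copies, $z_t$ has law $\Ncal(\hat z_i,S_i)$,
where
\[
S_i=(S^{-1}+c_iI)^{-1},\qquad
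\hat z_i=S_i\big(S^{-1}\Theta\xi_t+(1+c_i)\bar z_i\big).
\]
Here $\|S_iS^{-1}\|\le1$ and $(1+c_i)\|S_i\|\le\lambda$. For $i<R^4$, the next symbol has
law $\Ncal(\hat z_i/R,\,I+S_i/R^2)$. For $i=R^4$, we have $\|S_i\|\le R^{-2}$, and the
next symbol has inverse covariance $I+S^{-1}/R^2$ and mean
\[
R(\hat z_i-\bar z_i)=RS_i\big(S^{-1}\Theta\xi_t+(I-S^{-1})\bar z_i\big).
\]
Let $o=(\xi_t,\bar z_i)$, which is a known function of the earlier symbols. In both
cases, the next symbol $s$ has law
\[
\Ncal\big(Go/R,\ (I+E/R^2)^{-1}\big),\qquad \|G\|\le2\lambda^2,\quad\|E\|\le\lambda ,
\]
where $G$ and $E$ depend only on $k,t,i$.

\paragraph{Step 2: polynomial approximation.}
The $\nu$-density of this law is $e^F$, where
\[
F(s,o)=\tfrac12\log\det\Big(I+\frac E{R^2}\Big)+\tfrac12\|s\|^2
-\tfrac12\Big(s-\frac{Go}R\Big)^{\!\top}\Big(I+\frac E{R^2}\Big)\Big(s-\frac{Go}R\Big).
\]
This is a quadratic polynomial whose coefficients have absolute sum at most
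$\poly(n,d_\xi,\lambda)/R$. Express it in the rescaled variables $(s,o)/R^{1/8}$. For
large $C_3$, the coefficients then have absolute sum at most $R^{-1/2}$. For
$\tilde F=\sum_{1\le l<2\alpha}F^l/l!$, the corresponding sum is at most
$2R^{-1/2}\le1/4$.

Let $\iota(\cdot)$ be the indicator that all coordinates of its argument lie in
$[-R^{1/8},R^{1/8}]$. If $\iota(s)=\iota(o)=1$, then
$|e^F-1-\tilde F|\le|F|^{2\alpha}\le R^{-\alpha}$. Define
\[
\ell(s,o)=1+\iota(o)\big[\iota(s)\tilde F(s,o)-c(o)\big],\qquad
c(o)=\int\iota(s')\tilde F(s',o)\,d\nu(s').
\]
For every $o$, this function is at least $1/2$ and has $\nu$-integral one. It is a linear
combination of the constant $1$, of $\iota(o)\iota(s)$ times rescaled monomials in
$(s,o)$, and of $\iota(o)$ times rescaled monomials in $o$. The monomials have degree at
most $4\alpha$, and the coefficients have absolute sum at most $2$.

These functions do not depend on $k$ and are bounded by one. Their number is
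$d_\chi\le3(2n+d_\xi+1)^{4\alpha}$. Dividing them by $\sqrt{d_\chi}$ gives
\eqref{eq:linear} with $\Lambda=2\sqrt{d_\chi}$. The bounds on $N$, $d_\chi$ and
$\Lambda$ follow for large $C_3$.

\paragraph{Step 3: total variation.}
Suppose that $\iota(o)=1$. The true conditional law has mean of norm at most one and
covariance at most $2I$. So both it and $\nu$ give probability at most
$\epsilon_R:=\exp(-R^{1/10})$ to $\{\iota(s)=0\}$. It follows that
$|c(o)|\le R^{-\alpha}+\epsilon_R$, and hence
$\int|\ell-e^F|\,d\nu\le2R^{-\alpha}+3\epsilon_R$.

Next, $\|\xi_t\|/\lambda$ has an exponential tail, and $z_t-\Theta\xi_t\sim\Ncal(0,S)$.
Moreover, $\bar z_i$ equals $iz_t/(R^2+i)$ plus Gaussian noise with variance
$R^2i/(R^2+i)^2\le1$ per coordinate. For large $C_3$, the event $\iota(o)=0$ therefore has
probability at most $\epsilon_R$ under the true law, and $3\epsilon_R\le R^{-\alpha}$. Each
position contributes at most $2R^{-\alpha}$ to the chain rule. The total is at most
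$4hR^{4-\alpha}\le R^{5-\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:sub}}

Let $G=\E_\mu[\psi\psi^\top]$ and $\Xi=\E[\tilde\psi(s)\tilde\psi(s')^\top]$. We have
$\|\tilde\psi\|\le B_\psi/\sqrt\tau$. By Chebyshev's inequality, the stated number of
records gives $\|\hat G-G\|\le\tau$ and $\|\hat\Xi-\Xi\|\le\tau$ with probability at least
$1-\delta_0$. Assume these bounds.

\paragraph{Whitening.}
Put $\tilde G=\hat G+\tau I$, so that $G\preceq\tilde G\preceq G+2\tau I$. Then
$\E_\mu[\tilde\psi\tilde\psi^\top]\preceq I$. Projection and truncation preserve this
property. For every $c$,
\begin{align*}
\|b_a(\tilde\psi)\|^2=b_a(\psi)^\top\tilde G^{-1}b_a(\psi)
&\ge2\ip c{b_a(\psi)}-c^\top\tilde Gc\\
&\ge\|v_a\|_\mu^2-\|v_a-\ip c\psi\|_\mu^2-2\tau\|c\|^2 .
\end{align*}

\paragraph{Projection.}
By \eqref{eq:pair}, $\Xi$ is positive semidefinite with rank at most $r$. By Weyl's
inequality, every unit vector $y$ orthogonal to the columns of $U$ satisfies
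$y^\top\hat\Xi y\le\tau$. Hence $\ip y{b_a(\tilde\psi)}^2\le H\,y^\top\Xi y\le2\tau H$.
With $\phi'=U^\top\tilde\psi$, this gives
$\|b_a(\phi')\|^2\ge\|b_a(\tilde\psi)\|^2-2\tau H$.

\paragraph{Truncation.}
Since $\E_\mu\|\phi'\|^2\le r$, the set $\{\|\phi'\|>B_0\}$ has $\mu$-measure at most
$r/B_0^2$. Fact~\ref{fact:bessel} and \eqref{eq:vbounds} give $\|b_a(\phi')\|\le\sqrt H$ and
\[
\|b_a(\phi')-b_a(\phi)\|\le\big\|v_a\ind\{\|\phi'\|>B_0\}\big\|_\mu\le H\sqrt r/B_0 .
\]
Thus $\|b_a(\phi)\|^2\ge\|b_a(\phi')\|^2-2H^{3/2}\sqrt r/B_0$. Combining the three steps
proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:feat}}

In every round, $\phi$ takes values in $\R^r$ and $\|\phi\|\le B_0$. Also
$\|X\|\le2m\sqrt H$. So $\psi$ has dimension and norm at most $\poly(\Pi_1)$, uniformly
over the rounds. With $\poly(\Pi_1)$ records, the following holds with probability at least
$1-\delta'/2$. In every round, the conclusion of Theorem~\ref{thm:sub} is valid, and for all
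sequences
\begin{equation}\label{eq:gacc}
\Big|g-\sum_kf_{k,J-1}\Big|\le\gamma^2,\qquad\Big|g^+-\sum_kf_{k,J}\Big|\le\gamma^2 .
\end{equation}
For \eqref{eq:gacc}, note that $\sum_kb_{k,j}(\phi)=\E_{\bar L_j}\phi$, so it suffices to
estimate these means to accuracy $\gamma^2/B_0$. We work on this event. For a family of
functions, $\|\cdot\|_\mu^2$ denotes the sum of the squared norms.

\paragraph{Step 1: a potential.}
Let $\Psi(\phi)=\sum_a\big(\|v_a\|_\mu^2-\|b_a(\phi)\|^2\big)$. In every round,
Fact~\ref{fact:bessel} and \eqref{eq:vbounds} give
\begin{equation}\label{eq:Psi}
\|v-f\|_\mu^2\le\Psi(\phi)\le H^2,\qquad \|b_a(\phi)\|\le\sqrt H,\qquad
\|v_a-f_a\|_\mu\le\sqrt H .
\end{equation}
Call a family $\tilde f$ \emph{admissible} if $\tilde f_a=\ip{c_a}\psi$ with
$\|c_a\|\le2\sqrt H$ for every $a$. For such a family, Theorem~\ref{thm:sub} and
\eqref{eq:params} show that the features of the next round satisfy
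\begin{equation}\label{eq:next}
\Psi(\phi_{\sf next})\le\|v-\tilde f\|_\mu^2
+r\Big(10\tau H+\frac{2H^{3/2}\sqrt r}{B_0}\Big)
=\|v-\tilde f\|_\mu^2+\frac{\beta\delta'}4 .
\end{equation}
The family $f$ itself is admissible, because $X$ has a coordinate equal to one. So $\Psi$
increases by at most $\beta\delta'/4$ per round.

\paragraph{Step 2: most rounds are good.}
Call a round \emph{good} if
\[
\|\Rcal f\|_\mu\le\zeta\qquad\text{and}\qquad\bar L_{J-1}(g<\gamma)\le3\gamma .
\]
We claim that in any other round there is an admissible $\tilde f$ with
$\|v-\tilde f\|_\mu^2\le\|v-f\|_\mu^2-\beta$.
\begin{itemize}
\item Suppose that $\|\Rcal f\|_\mu>\zeta$. Since $q_j,\ell_{k,j}\le m$, the operator $\Rcal$
has norm at most $2m$. Let $\tilde f=f-\Rcal^*\Rcal f/(4m^2)$. Using $\Rcal v=0$,
\[
\|v-\tilde f\|_\mu^2
=\|v-f\|_\mu^2-\frac{\|\Rcal f\|_\mu^2}{2m^2}+\frac{\|\Rcal^*\Rcal f\|_\mu^2}{16m^4}
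\le\|v-f\|_\mu^2-\frac{\zeta^2}{4m^2}.
\]
To check admissibility, write
\[
(\Rcal^*\Rcal f)_{k,j}=q_j\big(q_jf_{k,j}-\ell_{k,j}f_{k,j-1}\big)
-\ell_{k,j+1}\big(q_{j+1}f_{k,j+1}-\ell_{k,j+1}f_{k,j}\big),
\]
where the first part is absent for $j=0$ and the second for $j=J$. By \eqref{eq:linear}, each
of the four products is a linear function of $\phi\otimes X\otimes X$, with coefficient norm at
most $\sqrt H\Lambda^2\le\sqrt H\,m^2$. Hence $\|c_a\|\le2\sqrt H$.

\item Suppose that $\bar L_{J-1}(g<\gamma)>3\gamma$. Let $\iota=\ind\{g<\gamma\}$ and
$t_k=\ip{\iota}{v_{k,J-1}-f_{k,J-1}}_\mu$. By \eqref{eq:gacc},
\[
\sum_kt_k=\bar L_{J-1}(g<\gamma)-\E_\mu\Big[\iota\sum_kf_{k,J-1}\Big]
\ge3\gamma-2\gamma=\gamma .
\]
Add $t_k\iota$ to $f_{k,J-1}$ for each $k$, and leave the other functions unchanged. Since
$\|\iota\|_\mu\le1$, the squared distance to $v$ decreases by at least
$\sum_kt_k^2\ge\gamma^2/K\ge\beta$. The new family is admissible, because $|t_k|\le\sqrt H$ by
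\eqref{eq:Psi}.
\end{itemize}
This proves the claim. Summing \eqref{eq:next} over the rounds and using \eqref{eq:Psi}, we see
that the number of rounds that are not good is at most
$H^2/\beta+\nit\delta'/4\le\nit\delta'/2$. So the returned round is good except with probability
$\delta'/2$. Assume that it is good.

\paragraph{Step 3: from residuals to posteriors.}
The law $L_{k,0}$ does not depend on $k$. Hence $f_{k,0}=p_kf_0$ for a single function $f_0$.
Under $\bar L_{J-1}$, the first $J-1$ symbols follow $L$, so $\bar\ell_j>0$ almost surely for
$j<J$. Bayes' rule reads $p_k\prod_{j<J}\ell_{k,j}=\pi_{k,J-1}\prod_{j<J}\bar\ell_j$. Unrolling
\eqref{eq:res} therefore gives
\begin{equation}\label{eq:unroll}
f_{k,J-1}=\pi_{k,J-1}F+E_k,\qquad
F=f_0\prod_{j=1}^{J-1}\frac{\bar\ell_j}{q_j},\qquad
E_k=\sum_{j=1}^{J-1}\frac{(\Rcal f)_{k,j}}{q_j}\prod_{j<i<J}\frac{\ell_{k,i}}{q_i}.
\end{equation}
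Define
\[
\epsilon_*=\max_{k,j}|(\Rcal f)_{k,j}|,\qquad
Y=\sum_k\sum_{j=1}^{J-1}\frac1{\bar\ell_j}\prod_{j<i<J}\frac{\ell_{k,i}}{\bar\ell_i}.
\]
Since $(1-\eta)^{-N}\le2$, we have $\sum_k|E_k|\le2\epsilon_*Y$ on $\Gcal_{J-1}$.

Under $L$, both $1/\bar\ell_i$ and $\ell_{k,i}/\bar\ell_i$ have conditional expectation at most
one given the earlier symbols. Therefore $\E_{\bar L_{J-1}}Y\le KH$. Also
$\bar L_{J-1}\le H\mu$, so $\E_{\bar L_{J-1}}\epsilon_*^2\le H\zeta^2$. By Markov's inequality,
the set
\[
\Bcal=\{g<\gamma\}\cup\{Y>KH/\gamma\}\cup\{\epsilon_*>\zeta\sqrt{H/\gamma}\}
\]
has $\bar L_{J-1}$-measure at most $5\gamma$. We add to it the null set on which some
$\bar\ell_j$ with $j<J$ vanishes. Outside $\Bcal$, the choice of $\zeta$ gives
$4\epsilon_*Y\le\gamma^2$ and $K\epsilon_*\le\gamma^2$.

Now consider a sequence in $\Gcal_{J-1}\setminus\Bcal$, where $\sum_k|E_k|\le\gamma^2/2$.
Summing \eqref{eq:unroll} over $k$ and using \eqref{eq:gacc}, we get
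$|g-F|\le\gamma^2+\sum_k|E_k|$. Hence
\[
\sum_k|f_{k,J-1}-\pi_{k,J-1}\,g|\le\gamma^2+2\sum_k|E_k|\le2\gamma^2 .
\]
Since $q_J\equiv1$ during the stage, $f_{k,J}=\ell_{k,J}f_{k,J-1}+(\Rcal f)_{k,J}$. Summing over
$k$ gives
\[
|g^+-\bar\ell_J\,g|\le\gamma^2+2\Lambda\gamma^2+K\epsilon_*\le4\Lambda\gamma^2 .
\]
Dividing the last two displays by $g\ge\gamma$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:seq}}

\paragraph{Accuracy.}
With probability at least $1-N\delta'$, Theorem~\ref{thm:feat} applies at every stage. We show
that then
\begin{equation}\label{eq:step}
L(\Gcal_{J-1}\setminus\Gcal_J)\le\eta,\qquad1\le J\le N .
\end{equation}
On $\Gcal_{J-1}\setminus\Bcal$ we have $|\hat\ell_J-\bar\ell_J|\le4\Lambda\gamma$. Everywhere,
both functions lie in $[0,\Lambda]$. Therefore
\begin{equation}\label{eq:L1}
\E_L\Big[\ind_{\Gcal_{J-1}}\int|\hat\ell_J-\bar\ell_J|\,d\nu\Big]\le9\Lambda\gamma .
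\end{equation}
If $\hat\ell_J<(1-\eta/2)\bar\ell_J$, then $\bar\ell_J\le(2/\eta)|\hat\ell_J-\bar\ell_J|$. By
\eqref{eq:L1}, the probability under $L$ that $\Gcal_{J-1}$ holds and this happens at $s_J^1$ is
at most $18\Lambda\gamma/\eta$.

The denominator in \eqref{eq:decoy} is at most
\[
\frac\Lambda m+\frac1m\sum_{i\ge2}\bar\ell_J(s_{<J},s_J^i)
+\frac1m\sum_{i\ge2}|\hat\ell_J-\bar\ell_J|(s_{<J},s_J^i).
\]
Given the prefix, the middle term has mean at most one and standard deviation at most
$\Lambda/\sqrt m$. So the positive part of the denominator minus one, multiplied by
$\ind_{\Gcal_{J-1}}$, has mean at most
$\Lambda/m+\Lambda/\sqrt m+9\Lambda\gamma\le11\Lambda\gamma$. It exceeds $\eta/2$ with probability
at most $22\Lambda\gamma/\eta$.

If neither event occurs, then $q_J\ge\frac{1-\eta/2}{1+\eta/2}\bar\ell_J\ge(1-\eta)\bar\ell_J$.
Since $40\Lambda\gamma/\eta=\eta$, this proves \eqref{eq:step}. Consequently
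$L(\Gcal_N)\ge1-N\eta=1-\epsilon/2$. On $\Gcal_N$, the density of $Q$ is at least $1-N\eta$ times
that of $L$. Thus $\TV(L,Q)\le1-(1-N\eta)^2\le\epsilon$.

\paragraph{Cost.}
Given the value of $X$, the features of stage $J$ are computed by at most $\nit$ layers of size
$\poly(\Pi_1)$. To evaluate or sample $q_J$, we evaluate these features at $m$ sequences with a
common prefix. The values $q_1,\dots,q_{J-1}$ depend only on this prefix, so they are computed once
and stored. The costs of the $N$ positions therefore add up to $\poly(\Pi_1)$. The same bound covers
the generation of each hybrid pair during training. \qed

\subsection{Proof of Theorem~\ref{thm:unmix}}

We use the standard guarantee for whitening followed by orthogonal tensor decomposition
\cite[Section 4.3 and Theorem 5.1]{AGH14}.

\begin{fact}\label{fact:tensor}
Let $p$ be a probability vector with entries at least $\pmin$. Suppose that the $K$ singular values
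of $[\Phi_1\cdots\Phi_K]\in\R^{r\times K}$ lie in $[1/B,B]$, and put $\Pi_2=rB/(\pmin\epsilon\delta)$.
Given $\sum_kp_k\Phi_k^{\otimes2}$ and $\sum_kp_k\Phi_k^{\otimes3}$ to accuracy $1/\poly(\Pi_2)$, a
randomized $\poly(\Pi_2)$-time algorithm finds all pairs $(p_k,\Phi_k)$ to accuracy $\epsilon$, up to
relabeling, with probability at least $1-\delta$.
\end{fact}

\paragraph{Step 1: the features approximate the posteriors.}
With probability at least $1-\delta/2$, Theorem~\ref{thm:seq} holds with accuracy $\epsilon_0$ and
Theorem~\ref{thm:feat} holds for $J=N+1$. Write $\pi_k=\pi_{k,N}$, $b_k=b_{k,N}(\phi)$ and
$f_k=\ip{b_k}\phi$. There is then a set of $L$-measure at least
$1-\epsilon_0/2-5\gamma\ge1-\epsilon_0$ on which $g\ge\gamma$ and $\sum_k|f_k/g-\pi_k|\le2\gamma$.

The matrix $\hat\Xi_0$ has mean $\sum_kb_kb_k^\top/p_k$. Estimating it to accuracy $\gamma^2/B_0^2$
ensures that
\[
\Big|\phi^\top\hat\Xi_0\,\phi-\sum_kf_k^2/p_k\Big|\le\gamma^2\qquad\text{everywhere}.
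\]
On the set above, $\sum_kf_k^2/p_k\le4g^2/\pmin$, so the indicator in \eqref{eq:Phi} equals one.
Conversely, wherever the indicator equals one, $f_k^2\le6g^2/\pmin$. It follows that
\[
\big\|\ip{b_k}\Phi-\pi_k\big\|_L^2\le4\gamma^2+\epsilon_0\big(1+\sqrt{6/\pmin}\big)^2
\le13\epsilon_0/\pmin .
\]

\paragraph{Step 2: the feature means are linearly independent.}
Let $c\in\R^K$ be a unit vector, and put $F=\sum_kc_k\pi_k/p_k$ and $y=\sum_kc_kb_k/p_k$. The function
$F$ is the $L$-density of $\sum_kc_kL_k$, so $\|F\|_L\ge\|\sum_kc_kL_k\|_1\ge\sigma$. By Step 1,
\[
\|F-\ip y\Phi\|_L\le\sqrt{13K\epsilon_0/\pmin^3}=\sigma/2 .
\]
Therefore
\[
\Big\langle y,\sum_kc_k\Phi_k\Big\rangle=\E_L\big[F\ip y\Phi\big]
\ge\|F\|_L\big(\|F\|_L-\sigma/2\big)\ge\sigma^2/2 .
\]
Since $\|y\|\le\sqrt{KH}/\pmin$, the smallest singular value of $[\Phi_1\cdots\Phi_K]$ is at least
$\sigma^2\pmin/(2\sqrt{KH})$.

\paragraph{Step 3: conclusion.}
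We have $\|\Phi\|\le B_0/\gamma$. So polynomially many records give both moment tensors to any
inverse-polynomial accuracy. By Fact~\ref{fact:tensor}, the same is true of $p_k$ and $\Phi_k$. The
estimates in Steps 1 and 3 can be made to fail with total probability at most $\delta/2$. By Step 2,
the pseudoinverse of $[\hat\Phi_1\cdots\hat\Phi_K]$ has polynomially bounded norm, which bounds
$\omega_k$. Its product with $[\Phi_1\cdots\Phi_K]$ is within $\epsilon$ of the identity. The entries
of this product are $\E_{L_{k'}}\omega_k$. \qed

\section{Proofs for fully observed systems}\label{app:B}

\subsection{Proof of Corollary~\ref{cor:cp}}

\paragraph{Step 1: the overlap of two window laws.}
Take two of the systems, $(A,W)$ and $(A',W')$. Put $E=A-A'$ and $\bar W=(W+W')/2$. The geometric mean
of their transition densities from $x$ equals
\[
\beta_W\exp\big(-\tfrac18(Ex)^\top\bar W^{-1}Ex\big),\qquad
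\beta_W=\frac{(\det W\det W')^{1/4}}{(\det\bar W)^{1/2}},
\]
times a Gaussian density with covariance $\tilde W=2(W^{-1}+W'^{-1})^{-1}\succeq\Wmin I$. If $x$ is
Gaussian with covariance $\tilde W$ and any mean, then
\[
\E\exp\Big(-\frac{\|Ex\|^2}{8\Wmax}\Big)
\le\det\Big(I+\frac{EE^\top}{4\kappa_w}\Big)^{-1/2}=:\beta_A .
\]
Integrating out $x_h,\dots,x_1$ in this order gives
$\int\sqrt{dP_k\,dP_{k'}}\le(\beta_A\beta_W)^{h-2}$, whatever the laws of $x_1$ are.

From $\log(1+y)\ge y/(1+y)$ and $\|E\|\le2\kappa_A$, we get
$-\log\beta_A\ge\|E\|_{\rm F}^2/(8(\kappa_w+\kappa_A^2))$. With
$Z=\frac12\bar W^{-1/2}(W-W')\bar W^{-1/2}$, we have
\[
-\log\beta_W=-\tfrac14\log\det(I-Z^2)\ge\tfrac14\|Z\|_{\rm F}^2
\ge\frac{\|W-W'\|_{\rm F}^2}{16\Wmax^2}.
\]
Since $8(\kappa_w+\kappa_A^2)\ge16$, the choice of $h$ gives $\int\sqrt{dP_k\,dP_{k'}}\le1/(4K)$.

\paragraph{Step 2: linear independence.}
Let $\Omega_k$ be the set on which $P_k$ has strictly the largest density. Then
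\[
P_k(\Omega_k^c)\le\sum_{k'\ne k}\int\sqrt{dP_k\,dP_{k'}}\le\frac14 .
\]
The function $\sum_k\operatorname{sign}(c_k)\ind_{\Omega_k}$ is bounded by one. Its integral against
$\sum_kc_kP_k$ is at least $(\frac34-\frac14)\sum_k|c_k|$. Hence $\sigma(P_1,\dots,P_K)\ge1/2$.

\paragraph{Step 3: regularity and recovery.}
In both situations, the vectors $x_1,x_2-Ax_1,\dots,x_h-Ax_{h-1}$ of a window are independent, with
covariances at least $\Wmin I$. So the window covariance is at least $\Wmin(1+\kappa_A)^{-2}I$. In (b),
it is at most $h^2\kappa^2\Wmax I$.

In (a), the stationary state covariance is at most $\Gamma I$, where $\Gamma=\kappa_A^2\Wmax/(1-\rho)$.
The window covariance is then at most $h\Gamma I$. Moreover $\kappa_A\rho^T\le1/2$. By induction over
the records, every initial state satisfies $(\E\|x\|^2)^{1/2}\le2\sqrt{d\Gamma}$. Hence every state
satisfies $\E\|x\|^2\le9\kappa_A^2d\Gamma$.

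Theorem~\ref{thm:ident} therefore applies with parameters $\poly(\Pi)$. It gives
$\Sigma_{ij}=\E_{P_k}[x_ix_j^\top]$ to any accuracy $1/\poly(\Pi)$. Finally,
\[
A^{(k)}=\Sigma_{21}\Sigma_{11}^{-1},\qquad
W^{(k)}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}.
\]
Since $\Sigma_{11}\succeq\Wmin I$, these formulas amplify small errors by at most $\poly(\Pi)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: a family of systems.}
Let $d_0=\lceil8\log(2K)\rceil$. By the Gilbert--Varshamov bound, $\{\pm1\}^{d_0}$ contains at least
$e^{d_0/8}\ge2K$ vectors at mutual Hamming distance at least $d_0/4$. Fix $2K$ of them. To each such
vector $\varsigma$, associate the system with $W=I$ and $A=\operatorname{diag}(a,0,\dots,0)$, where
$a=\Delta\varsigma/\sqrt{d_0}$. These matrices are at mutual Frobenius distance at least $\Delta$. The
hypotheses give $\varrho^2\Delta^2/d_0\le1/16$, so $\|A\|\le1/8$.

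\paragraph{Step 2: expansion of the likelihood.}
Let $\E_0$ denote expectation under $A=0$. The likelihood ratio of a trajectory is
$\mathcal L_a=\exp(S-V/2)$, where
\[
S=\sum_{t<T}\sum_{i\le d_0}a_i(x_t)_i(x_{t+1})_i,\qquad
V=\sum_{t<T}\sum_{i\le d_0}a_i^2(x_t)_i^2 .
\]
For complex $z$, write $\mathcal L_{za}=\exp(zS-z^2V/2)=\sum_jz^j\mathcal L_a^{[j]}$. For each
trajectory, $\mathcal L_a^{[j]}$ is a homogeneous polynomial of degree $j$ in $a$.

If $|z|=\varrho$ and $y=\operatorname{Re}z$, then
$|\mathcal L_{za}|\le\mathcal L_{2ya}^{1/2}\exp(3\varrho^2V/2)$. Since $\E_0\mathcal L_{2ya}=1$, the
Cauchy--Schwarz inequality gives
\[
\E_0|\mathcal L_{za}|\le\big(\E_0e^{3\varrho^2V}\big)^{1/2}
\le\Big(1-\frac{6\varrho^2\Delta^2}{d_0}\Big)^{-d_0T/4}
\le e^{3\varrho^2\Delta^2T}\le K^3 .
\]
By Cauchy's integral formula, $\E_0|\mathcal L_a^{[j]}|\le K^3\varrho^{-j}$.

\paragraph{Step 3: matching moments.}
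Let $j_0=\lfloor c\log K\rfloor$. If $c$ is small and $K$ is large, there are at most
$(ed_0/j_0)^{j_0}\le\sqrt K$ multilinear monomials of degree at most $j_0$ in $d_0$ variables. To each
$K$-element subset of our $2K$ sign vectors, assign the list of the sums of these monomials over the
subset. There are at most $(2K+1)^{\sqrt K}<\binom{2K}K$ possible lists. So two distinct subsets have
the same list.

Since $\varsigma_i^2=1$, every polynomial in $a$ of degree at most $j_0$ has the same average over both
subsets. The trajectory laws of the two uniform mixtures are therefore within total variation
\[
K^3\sum_{j>j_0}\varrho^{-j}\le2K^{3-c\log\varrho}.
\]
One mixture contains a matrix at distance at least $\Delta$ from every matrix of the other. An estimator
as in the theorem thus distinguishes the two mixtures with advantage at least $1/3$. If it uses $M$
trajectories, then $2MK^{3-c\log\varrho}\ge1/3$. \qed

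\end{document}
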